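# Cutting-Plane Method with Random Discarding: A Rate of Optimal Order with $(1+\alpha)n$ Stored Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**—A randomized cutting method is proposed for minimizing a convex function on a convex body $D\subset\mathbb R^n$ enclosed in a given simplex. For any prescribed $m\ge n+1$, it carries $m$ weighted cuts from one iteration to the next, discards one cut at every iteration, and never aggregates cuts. With probability at least $1-\delta$, it attains relative accuracy $\varepsilon$ in
$$O\Big(\frac{nm}{m-n}\ln\frac{e\rho}{\varepsilon\delta}\Big)$$
iterations, where $\rho^{n+1}$ is the ratio of the volumes of the simplex and $D$. For fixed $\alpha>0$ and $\delta\le 1/3$, keeping $\lceil(1+\alpha)n\rceil$ cuts thus gives the optimal order $n\ln(1/\varepsilon)$ on parallelepipeds. The method also produces linearly convergent lower estimates of the optimal value, which are all valid simultaneously with probability at least $1-\delta$.

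## 1. INTRODUCTION

Cutting methods describe a convex problem by linear inequalities collected during the solution process (see, e.g., [1–12]). In Kelley's method [2] and the level method [3] these inequalities accumulate, and each iteration costs more than the preceding one. This raises the question of how few inequalities one can keep without losing speed.

Zabotin and Yarullin [1] allowed arbitrary cutting planes to be discarded whenever the difference between the current function value and a lower estimate falls below a tolerance $\varepsilon_k$. Their main result [1, Theorem 4] states that, for positive $\varepsilon_k\to0$, the values and lower estimates recorded at these moments tend to the optimal value. It bounds neither the number of iterations nor the number of planes stored between updates.

Other methods have bounds of both kinds. Level methods with restricted memory [4, 5] have complexity $O(\varepsilon^{-2})$. The method of simplices [6] stores $n+1$ inequalities, obtained by aggregating cuts, and takes $O(n^3)$ iterations per digit of accuracy. The ellipsoid method [7] stores a matrix instead of cuts and takes $O(n^2)$ iterations per digit. Vaidya's volumetric method [8] and its successors [9–12] attain the optimal $O(n)$ iterations per digit with $O(n)$ inequalities. The smallest explicit storage bound that we know for this family is Anstreicher's $25n$ [9]. Recursive methods [13] use less memory, but involve higher powers of $\ln(1/\varepsilon)$.

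The method proposed here keeps any prescribed number $m\ge n+1$ of unaggregated cuts and takes $O(nm/(m-n))$ iterations per digit. Hence the coefficient 25 can be replaced by any fixed number greater than one. With $n+1$ cuts, the estimate is better than that of the method of simplices by a factor of order $n$. These guarantees are probabilistic. In particular, our lower estimates hold at a prescribed confidence level, whereas those of [1] always hold. The iteration point, which [1] leaves largely free, is prescribed here.

Several tools come from earlier work. The determinant potential and leverage scores are those of [8], and a determinant is compared with the volume of a cone in rescaling algorithms such as [14]. Dividing the weight of a sampled row by its sampling probability is standard in sparsification [15]. The averaging over exchanges in Lemma 2 is known in optimal design [16]. Our lower estimates are a probabilistic analogue of accuracy certificates [17]. The new element is an exchange rule under which the determinant grows for every outcome, while the weighted sum of the stored cuts is a martingale.

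## 2. PROBLEM SETTING

Consider the problem
$$\min\{f(x):x\in D\},\tag{1}$$
where $f$ is a finite convex function on $\mathbb R^n$ and $D$ is a convex compact set with nonempty interior. Denote the optimal value by $f^*$, fix a solution $x^*$, and assume that $V=\max_D f-f^*>0$. The method does not need to know $V$.

At a point $x\in D$ we can compute $f(x)$ and a subgradient. For $x\notin D$ we can find a nonzero affine function that is nonnegative on $D$ and nonpositive at $x$. These choices, and the resolution of ties below, may follow any deterministic rules depending on the past of the process.

A simplex $S\supset D$ is given. Put
$$d=n+1,\qquad \rho=(\operatorname{vol}S/\operatorname{vol}D)^{1/d}.$$
For a parallelepiped one can take $\rho<e$, because $[0,1]^n$ lies in the simplex $\{x\ge0:\sum x_j\le n\}$ of volume $n^n/n!$. Every $D$ admits a simplex with $\rho\le n$: take the image of a largest inscribed simplex under the homothety with ratio $-n$ about its centroid.

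An affine function $s$ is identified with its coefficient vector in $\mathbb R^d$, so that $s(x)=\langle s,(1,x)\rangle$. All norms are Euclidean unless stated otherwise.

## 3. THE CUTTING METHOD AND ITS DISCUSSION

Fix an integer $m\ge n+1$ and a number $\delta\in(0,1)$. Set
$$\theta=\frac{m-n}{m},\qquad t=\frac{\sqrt\theta}{5},\qquad g=\frac{\theta}{17},\qquad q=\frac{g}{1+g},\qquad L=\frac{32d}{\theta}.\tag{2}$$

The method stores a list of affine functions $s_1,\dots,s_m$, called *cuts*, with weights $w_1,\dots,w_m$. Each cut is marked as a *domain cut* or an *objective cut*. It constructs points $z_i\in D$ and estimates $\sigma_i$ as follows.

Initially $s_1,\dots,s_d$ are the barycentric coordinates of $S$, with unit weights. Any remaining positions hold the function $1$ with zero weight. All of these are domain cuts. Choose $z_0\in D$ and put $\omega_0=0$, $\sigma_0=-\infty$, $i=0$.

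**1.** With $r_j=w_js_j$, compute
$$H_i=\sum_{j=1}^m r_jr_j^{\top},\tag{3}$$
$$h_j=\langle r_j,H_i^{-1}r_j\rangle,\qquad y=H_i^{-1}\sum_{j=1}^m h_jr_j.\tag{4}$$
Write $y=(y^0,y')$ with $y^0\in\mathbb R$. If $y^0>0$, put $x_i=y'/y^0$.

**2.** Construct a new cut $s_0$.

- If $y^0\le0$, take the domain cut $s_0\equiv1$ and put $z_{i+1}=z_i$.
- If $y^0>0$ and $x_i\notin D$, take a domain cut $s_0\ne0$ with $s_0\ge0$ on $D$ and $s_0(x_i)\le0$. Put $z_{i+1}=z_i$.
- If $y^0>0$ and $x_i\in D$, compute $f(x_i)$ and $a_i\in\partial f(x_i)$. Let $z_{i+1}$ be whichever of $z_i,x_i$ has the smaller value of $f$. If $a_i=0$, stop. Otherwise take the objective cut
$$s_0(x)=f(z_{i+1})-f(x_i)-\langle a_i,x-x_i\rangle.\tag{5}$$

**3.** For $j=1,\dots,m$, compute
$$c_j=\langle r_j,H_i^{-1}s_0\rangle,\qquad v_0=\frac{t}{\|c\|},\qquad v_j=(1-v_0c_j)w_j,\tag{6}$$
where $c=(c_1,\dots,c_m)$. Let $W_i$ be the sum of $v_j$ over the objective cuts among $s_0,\dots,s_m$. With the convention $1/0=+\infty$, put
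$$\omega_{i+1}=\max\{\omega_i,W_i\},\qquad \sigma_{i+1}=f(z_{i+1})-\frac1{\delta\omega_{i+1}}.\tag{7}$$

**4.** For each $k\in\{1,\dots,m\}$, consider the trial list in which position $k$ holds $s_0$ with weight $v_0/q$, and every other position $j$ holds $s_j$ with weight $(n/d)v_j$. Choose $k$ for which the matrix (3) of the trial list has the largest determinant.

**5.** Toss a coin. With probability $q$, discard $s_k$ and adopt the chosen trial list. Otherwise discard $s_0$ and put
$$w_k=(1+g)v_k,\qquad w_j=(1+g/d)v_j\quad(j\ne k).\tag{8}$$
Increase $i$ by one and return to step 1.

If the method stops at iteration $i$, we put $z_l=z_{i+1}$ and $\sigma_l=f(z_{i+1})$ for all $l>i$.

**Remark 1.** The half-space $f(x_i)+\langle a_i,x-x_i\rangle\le\gamma$ contains the epigraph of $f$ and is the one used in [1–3]. The inequality $s_0(x)\ge0$ from (5) is its section at the height of the current record. Only $m$ cuts, including the domain cuts, pass to the next iteration. One more is present during steps 2–5. The weight of a stored cut changes, but the cut itself does not.

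**Remark 2.** Volumetric methods discard a cut when its leverage score is small. The scores $h_j$ have mean $d/m$, so for $m$ close to $n$ there need be no such cut. Step 5 instead admits the new cut rarely, with a weight large enough to compensate for the loss of an important old one. The analysis does not require the stored cuts to define a bounded polyhedron.

**Remark 3.** No auxiliary optimization problem has to be solved. Apart from the construction of $s_0$, an iteration takes $O(mn^2)$ arithmetic operations and one square root. The determinants in step 4 are obtained from a single inverse matrix by formula (A.5). Exact real arithmetic is assumed throughout.

The progress of the method is expressed by the following statement. All lemmas and proofs are in the Appendix.

**Theorem 1.** *For every outcome of the tosses, the steps of the method are well defined and the weights are nonnegative. If the method stops at iteration $i$, then $z_{i+1}$ solves* (1). *Otherwise*
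$$\det H_{i+1}\ge e^{2d/L}\det H_i>0.\tag{9}$$

## 4. CONVERGENCE OF THE METHOD

We first estimate the values at the record points. Recall that $L=32(n+1)m/(m-n)$.

**Theorem 2.** *For all $i\ge0$ and $\varepsilon\in(0,1]$,*
$$\mathsf P\{f(z_i)-f^*>\varepsilon V\}\le e\rho\,\varepsilon^{-n/d}e^{-i/L},\tag{10}$$
$$\mathsf E f(z_i)-f^*\le e\,d\rho V e^{-i/L}.\tag{11}$$
*In particular, $f(z_i)-f^*\le\varepsilon V$ with probability at least $1-\delta$ whenever*
$$i\ge L\ln\frac{e\rho}{\varepsilon\delta}.\tag{12}$$

If $m\ge(1+\alpha)n$ with $\alpha>0$, then $L\le32(1+1/\alpha)(n+1)$. For a parallelepiped, with $S$ as in Section 2 and fixed $\alpha,\delta$, the bound (12) is therefore $O(n\ln(1/\varepsilon))$ for $\varepsilon\le1/2$.

This order cannot be improved even with unlimited memory. For convex functions on $[-1,1]^n$ that are 1-Lipschitz in the maximum norm, and for $\varepsilon$ below an absolute constant, every randomized first-order method that finds an $\varepsilon$-solution with probability at least $2/3$ needs $\Omega(n\ln(1/\varepsilon))$ evaluations in the worst case [7, 18].

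We turn to the lower estimates.

**Theorem 3.** *With probability at least $1-\delta$, the inequalities $\sigma_i\le f^*$ hold simultaneously for all $i\ge0$.*

Thus the computable difference $f(z_i)-\sigma_i$ can be used in a stopping test at every iteration, with total error probability at most $\delta$. The next statement is the counterpart of [1, Theorem 4] with bounded storage and a rate.

**Theorem 4.** *For all $i\ge0$ and $\varepsilon\in(0,1]$,*
$$\mathsf P\{f(z_i)-\sigma_i>\varepsilon V\}\le\frac{101\rho}{\theta\delta\varepsilon}\,e^{-i/L}.\tag{13}$$
*Consequently, if $i\ge L\ln\dfrac{101\rho}{\theta\delta^2\varepsilon}$, then with probability at least $1-2\delta$,*
$$\sigma_i\le f^*\le f(z_i)\le\sigma_i+\varepsilon V.\tag{14}$$
*For every $\mu\in(0,1)$, with probability one,*
$$\max\{f(z_i)-f^*,\ |\sigma_i-f^*|\}\le Ve^{-\mu i/L}\tag{15}$$
*for all sufficiently large $i$. In particular, $f(z_i)\to f^*$ and $\sigma_i\to f^*$ almost surely.*

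For $m=n+1$, a simpler exchange gives a better constant. Choose $k$ with the largest $|c_k|$, and replace $t$, $v_0$, $q$ by
$$t=\frac1{n+5},\qquad v_0=\frac{t}{|c_k|},\qquad q=\frac{t}{1-v_0c_k+t}.\tag{16}$$
The rest of step 3 is unchanged. In place of steps 4 and 5, put $w_j=v_j$ for $j\ne k$. With probability $q$, replace $s_k$ by $s_0$ with weight $v_0/q$. Otherwise discard $s_0$ and put $w_k=v_k/(1-q)$.

**Theorem 5.** *For $m=n+1$ and this modification, Theorems 1–4 hold with $L=2(n+1)(n+7)$.*

The leading term $2n^2$ is the same as in the classical estimate for the ellipsoid method. Here $y$ solves the square system $\langle r_j,y\rangle=1$, $j=1,\dots,d$, and $c$ is the coordinate vector of $s_0$ in the basis $r_1,\dots,r_d$. An iteration rescales this basis and exchanges at most one element. It therefore takes $O(n^2)$ operations, apart from constructing $s_0$, if the inverse of the basis matrix is maintained.

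## 5. CONCLUSION

A cutting method can discard a plane at every iteration and still converge linearly with probability one. With $n+k$ stored cuts, $1\le k\le n$, the proposed method needs $O(n^2/k)$ iterations per digit of accuracy, both for the record values and for the lower confidence estimates. This order is optimal when $k$ is proportional to $n$. We have not proved that it is optimal for $k=o(n)$, or that the same bounds can be achieved with lower estimates that are always valid.

## APPENDIX

Let $p_i=\sum_{j=1}^m w_js_j$ be the weighted sum of the cuts at the beginning of iteration $i$. Then $p_0\equiv1$. If the method stops, $p_i$ is kept constant thereafter.

Let $\mathcal F_i$ be generated by the tosses of iterations $0,\dots,i-1$. Everything computed at iteration $i$ before its toss is $\mathcal F_i$-measurable. Each $\mathcal F_i$ is finite, so the expectations below exist.

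**Lemma 1.** *Suppose that at iteration $i$ the weights are nonnegative, $H_i$ is positive definite, and the method does not stop. Then*
$$\|c\|^2=\langle s_0,H_i^{-1}s_0\rangle>0,\qquad \sum_{j=1}^m h_jc_j\le0,\tag{A.1}$$
$$v_j\ge0\quad(j=0,\dots,m),\qquad \sum_{j=0}^m v_js_j=p_i.\tag{A.2}$$
*If $w_j^+$ denotes the weight of the cut $s_j$ after the toss, with $w_j^+=0$ for the discarded cut, then*
$$\mathsf E(w_j^+\mid\mathcal F_i)=v_j,\qquad 0\le w_j^+\le 18v_j/\theta\qquad(j=0,\dots,m).\tag{A.3}$$

**Proof of Lemma 1.** In all cases of step 2 we have $s_0\ne0$ and $\langle s_0,y\rangle\le0$. Indeed, this product equals $y^0$ in the first case and $y^0s_0(x_i)$ in the other two. By (3), (4), (6),
$$\sum_j c_jr_j=s_0,\qquad \sum_jc_j^2=\langle s_0,H_i^{-1}s_0\rangle,\qquad \sum_jh_jc_j=\langle y,s_0\rangle.$$
The last two identities give (A.1). The first, together with $|v_0c_j|\le t<1$, gives (A.2).

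Since $(1-q)(1+g)=1$ and $(1-q)g=q$, the mean multipliers of $v_0$, of $v_k$, and of any other $v_j$ are, respectively,
$$q\cdot\frac1q=1,\qquad (1-q)(1+g)=1,\qquad q\Big(1-\frac1d\Big)+(1-q)\Big(1+\frac gd\Big)=1.$$
Every multiplier lies between $0$ and $1/q=(17+\theta)/\theta\le18/\theta$. This proves (A.3). ∎

**Lemma 2.** *Let $u_1,\dots,u_m\in\mathbb R^d$ satisfy $\sum_ju_ju_j^\top=I$. Then $\|u_j\|\le1$, and for all positive $\lambda_1,\dots,\lambda_m$ and all $b\in\mathbb R^d$,*
$$\ln\det\sum_j\lambda_ju_ju_j^\top\ge\sum_j\|u_j\|^2\ln\lambda_j,\qquad \max_k\det(I-u_ku_k^\top+bb^\top)\ge\theta\|b\|^2.\tag{A.4}$$

**Proof of Lemma 2.** The bound on $\|u_j\|$ follows from $u_ju_j^\top\preceq I$.

By the Cauchy–Binet formula, $\det\sum_je^{\xi_j}u_ju_j^\top$ is a nonnegative combination of exponentials of linear forms in $\xi$. Its logarithm is therefore convex. At $\xi=0$ this logarithm vanishes and has partial derivatives $\|u_j\|^2$. The tangent inequality gives the first part of (A.4).

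For the second part, use the identity
$$\det(I-u_ku_k^\top+bb^\top)=(1-\|u_k\|^2)(1+\|b\|^2)+\langle u_k,b\rangle^2.\tag{A.5}$$
We have $\sum_k\|u_k\|^2=d$ and $\sum_k\langle u_k,b\rangle^2=\|b\|^2$. Hence the sum of these $m$ determinants is at least $(m-d+1)\|b\|^2=m\theta\|b\|^2$. ∎

**Proof of Theorem 1.** The coefficient matrix of the barycentric coordinates is inverse to the matrix whose columns are $(1,x)$, with $x$ running over the vertices of $S$. Thus
$$\sqrt{\det H_0}=\frac1{n!\operatorname{vol}S}.\tag{A.6}$$
If the method stops, then $0\in\partial f(x_i)$ and $x_i\in D$, so $f(z_{i+1})=f^*$. By induction and Lemma 1, it remains to prove (9) when $H_i$ is positive definite and the weights are nonnegative.

Put $H'=\sum_{j=1}^m v_j^2s_js_j^\top=\sum_j(1-v_0c_j)^2r_jr_j^\top$. The power series of the logarithm gives
$$\ln(1-\xi)\ge-\xi-\frac{\xi^2}{2(1-t)}\qquad(|\xi|\le t).\tag{A.7}$$
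Apply Lemma 2 to $u_j=H_i^{-1/2}r_j$, for which $\|u_j\|^2=h_j\le1$. Using (A.1), (A.7), $v_0\|c\|=t$ and $t\le1/5$, we obtain
$$\frac12\ln\frac{\det H'}{\det H_i}\ge\sum_jh_j\ln(1-v_0c_j)\ge-\frac{t^2}{2(1-t)}\ge-\frac\theta{40}.\tag{A.8}$$

We next show that both outcomes of the toss satisfy
$$\sqrt{\det H_{i+1}/\det H'}\ge1+g.\tag{A.9}$$
If $s_0$ is discarded, then $H_{i+1}\succeq(1+g/d)^2H'$ by (8), and $(1+g/d)^d\ge1+g$.

If $s_k$ is discarded, put
$$u_j=(H')^{-1/2}v_js_j,\qquad b=\frac{d}{nq}(H')^{-1/2}v_0s_0.$$
Then $\sum_{j=1}^m u_ju_j^\top=I$ and
$$\frac{\det H_{i+1}}{\det H'}=\Big(\frac nd\Big)^{2d}\det(I-u_ku_k^\top+bb^\top),$$
where $k$ maximizes the right-hand side. Since $H'\preceq(1+t)^2H_i$, relation (A.1) gives $\|b\|\ge dt/(nq(1+t))$. By Lemma 2 and $(n/d)^n\ge1/e$,
$$\sqrt{\frac{\det H_{i+1}}{\det H'}}\ge\Big(\frac nd\Big)^n\frac{t\sqrt\theta}{q(1+t)}\ge\frac{\theta}{6eq}=\frac{17}{6e}(1+g)>1+g.$$
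This proves (A.9).

Finally, (A.8), (A.9) and $\ln(1+g)\ge g-g^2/2$ yield
$$\frac12\ln\frac{\det H_{i+1}}{\det H_i}\ge\theta\Big(\frac1{17}-\frac1{578}-\frac1{40}\Big)>\frac\theta{32}=\frac dL.\qquad ∎$$

**Lemma 3.** *For every fixed $x\in\mathbb R^n$, the sequence $p_i(x)$ is an $(\mathcal F_i)$-martingale with mean one. Every domain cut is nonnegative on $D$. An objective cut $s$ constructed at iteration $l$ satisfies*
$$s(x)\ge f(z_{l+1})-f(x)\qquad(x\in\mathbb R^n).\tag{A.10}$$

**Proof of Lemma 3.** The first claim follows from (A.2), (A.3) and $p_0\equiv1$. The second holds by construction. The third is the subgradient inequality applied to (5). ∎

**Lemma 4.** *Let $G\subset\mathbb R^n$ be a convex compact set with nonempty interior and centroid $\bar x$. Suppose that the method has not stopped before iteration $i$, and that numbers $b_j\ge0$ satisfy $r_j+b_j\ge0$ on $G$ for $j=1,\dots,m$. Then*
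$$p_i(\bar x)+2\sum_{j=1}^m b_j\ge\frac1e\Big(\frac{\operatorname{vol}G}{\operatorname{vol}S}\Big)^{1/d}e^{i/L}.\tag{A.11}$$

**Proof of Lemma 4.** We first show that any affine functions $\varphi_1,\dots,\varphi_d$ nonnegative on $G$ satisfy
$$n!\operatorname{vol}G\,|\det(\varphi_1,\dots,\varphi_d)|\le d^d\prod_{j=1}^d\varphi_j(\bar x).\tag{A.12}$$
This is clear if the determinant vanishes. Otherwise each $\varphi_j$ is positive in the interior of $G$, and by homogeneity we may assume $\varphi_j(\bar x)=1$. Put $\varphi=\sum_j\varphi_j$.

The cone $C=\{\lambda(1,x):\lambda\ge0,\ x\in G\}$ lies in the cone $\{\xi:\langle\varphi_j,\xi\rangle\ge0,\ j=1,\dots,d\}$. The integral of $e^{-\langle\varphi,\xi\rangle}$ over the latter equals $1/|\det(\varphi_1,\dots,\varphi_d)|$. Over the former, Jensen's inequality gives
$$\int_Ce^{-\langle\varphi,\xi\rangle}\,d\xi=\int_G\int_0^\infty\lambda^ne^{-\lambda\varphi(x)}\,d\lambda\,dx=n!\int_G\varphi(x)^{-d}\,dx\ge\frac{n!\operatorname{vol}G}{d^d}.$$
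This proves (A.12).

Now write $r_j=(r_j+b_j)-b_j$ as a difference of two affine functions nonnegative on $G$, and put $\zeta_j=r_j(\bar x)+2b_j\ge0$. For any set $J$ of $d$ indices, multilinearity of the determinant and (A.12) give
$$n!\operatorname{vol}G\,|\det(r_j:j\in J)|\le d^d\prod_{j\in J}\zeta_j.$$
By the Cauchy–Binet formula, $\sqrt{\det H_i}\le\sum_J|\det(r_j:j\in J)|$. Therefore
$$n!\operatorname{vol}G\,\sqrt{\det H_i}\le d^d\sum_J\prod_{j\in J}\zeta_j\le\frac{d^d}{d!}\Big(\sum_j\zeta_j\Big)^d\le\Big(e\sum_j\zeta_j\Big)^d.$$
By (9) and (A.6), the left-hand side is at least $e^{di/L}\operatorname{vol}G/\operatorname{vol}S$. Taking $d$th roots gives (A.11). ∎

**Proof of Theorem 2.** Let $G=x^*+\varepsilon(D-x^*)$, and let $\bar x$ be its centroid. This set does not depend on the tosses. It is contained in $D$ and has volume $\varepsilon^n\operatorname{vol}D$. By convexity, $f\le f^*+\varepsilon V$ on $G$.

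Let $\tau$ be the first $l\ge0$ with $f(z_{l+1})\le f^*+\varepsilon V$, or $\infty$ if there is none. It is a stopping time because $z_{l+1}$ is $\mathcal F_l$-measurable. The method cannot stop before iteration $\tau$.

By Lemma 3, all cuts stored at the beginning of any iteration $l\le\tau$ are nonnegative on $G$. Hence $Y_l=p_{\min\{l,\tau\}}(\bar x)$ is a nonnegative martingale with mean one.

If $f(z_i)-f^*>\varepsilon V$, then $\tau\ge i$, and Lemma 4 with $b_j=0$ gives
$$Y_i=p_i(\bar x)\ge\frac{\varepsilon^{n/d}e^{i/L}}{e\rho}.$$
Markov's inequality proves (10), from which the assertion about (12) follows. Since $0\le f(z_i)-f^*\le V$ and $\int_0^1\varepsilon^{-n/d}\,d\varepsilon=d$, integrating (10) over $\varepsilon$ gives (11). ∎

**Proof of Theorem 3.** By Lemma 3, every cut is nonnegative at $x^*$, so $p_l(x^*)$ is a nonnegative martingale with mean one. The maximal inequality for nonnegative martingales [19, Ch. VII] gives
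$$\mathsf P\Big\{\sup_lp_l(x^*)>1/\delta\Big\}\le\delta.\tag{A.13}$$

Let $i\ge1$, and suppose that the method has not stopped before iteration $i$. The values $f(z_l)$ are nonincreasing. By (A.10), every objective cut constructed before iteration $i$ therefore has value at least $f(z_i)-f^*$ at $x^*$. From (A.2) we get
$$p_l(x^*)\ge W_l\,(f(z_i)-f^*)\qquad(l<i).$$
Outside the event in (A.13), this yields $\omega_i(f(z_i)-f^*)\le1/\delta$, that is, $\sigma_i\le f^*$. For $i=0$ the inequality is trivial, and after a stop it follows from Theorem 1. ∎

**Proof of Theorem 4.** Put $M=1/(\delta\varepsilon V)$, and let $\bar x$ be the centroid of $D$. Let $\tau$ be the first iteration $l$ at which the method stops or $W_l\ge M$, or $\infty$ if there is none. This is a stopping time. By (7), the event in (13) implies $\tau\ge i$.

Let $U_l$ be the total weight of the objective cuts stored at the beginning of iteration $l$. We have $U_0=0$, and $U_{l+1}\le18W_l/\theta$ by (A.3). Thus
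$$U_l\le18M/\theta\qquad(l\le\tau).\tag{A.14}$$
By (A.10), every objective cut is at least $-V$ on $D$. Hence $p_l(\bar x)\ge-VU_l$, and
$$Y_l=p_{\min\{l,\tau\}}(\bar x)+36VM/\theta$$
is a nonnegative martingale with mean $1+36VM/\theta$.

On the event $\tau\ge i$, apply Lemma 4 with $G=D$, taking $b_j=Vw_j$ for objective cuts and $b_j=0$ for domain cuts. Together with (A.14), it gives
$$Y_i\ge p_i(\bar x)+2VU_i\ge\frac{e^{i/L}}{e\rho}.$$
By Markov's inequality,
$$\mathsf P\{\tau\ge i\}\le e\rho\Big(1+\frac{36}{\theta\delta\varepsilon}\Big)e^{-i/L}\le\frac{37e\rho}{\theta\delta\varepsilon}\,e^{-i/L}.$$
Since $37e<101$, this proves (13). Combining it with Theorem 3 gives (14).

Finally, substitute $\varepsilon=e^{-\mu i/L}$ into (10) and (13). Both resulting bounds are summable over $i$. By the Borel–Cantelli lemma, almost surely both $f(z_i)-f^*$ and $f(z_i)-\sigma_i$ lie in $[0,Ve^{-\mu i/L}]$ for all large $i$. Their difference is $\sigma_i-f^*$, so (15) follows. ∎

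**Proof of Theorem 5.** Lemmas 3, 4 and Theorems 2–4 use the rule for updating the weights only through (A.2), (A.3) and (9). It suffices to verify these relations, assuming inductively that $H_i$ is positive definite and the weights are nonnegative.

Since $m=d$, the vectors $r_j$ form a basis and all $h_j$ equal one. As in Lemma 1, $s_0=\sum_jc_jr_j\ne0$ and $\sum_jc_j\le0$. By (16), $|v_0c_j|\le t$ for all $j$, so $0<q<1$ and (A.2) holds.

The new weights have means $v_j$ by construction. Their multipliers satisfy
$$\frac1q\le\frac{1+2t}{t}=n+7,\qquad \frac1{1-q}\le\frac1{1-t}\le2.$$
Both bounds are less than $18/\theta=18(n+1)$, which gives (A.3).

The number $\sqrt{\det H_i}$ is the absolute value of the determinant of the basis. Because
$$\frac{v_0|c_k|}{q}=\frac{1-v_0c_k}{1-q}=1-v_0c_k+t,$$
both outcomes of the toss multiply it by the same factor
$$\Big(1+\frac{t}{1-v_0c_k}\Big)\prod_{j=1}^d(1-v_0c_j).$$
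Use (A.7), the inequality $\ln(1+\xi)\ge\xi/(1+\xi)$, and $t=1/(d+4)$. The logarithm of this factor is at least
$$\frac{t}{1+2t}-\frac{d\,t^2}{2(1-t)}=\frac1{d+6}-\frac{d}{2(d+3)(d+4)}\ge\frac1{2(d+6)}.$$
Thus (9) holds with $L=2d(d+6)=2(n+1)(n+7)$. ∎
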